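\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Tight Privacy Bounds for Subsampling:\\
A Short Proof via Chebyshev's Sum Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private mechanism becomes more private when it sees only a
random sample of its input. Balle, Barthe and Gaboardi gave tight bounds on
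this gain for Poisson sampling and for sampling with and without replacement.
In this paper we deduce these bounds, with the same constants, from the fact
that an increasing and a decreasing function of one random variable are
negatively correlated. The variable is the number of times the differing
record is sampled. The proof works directly with the definition of
differential privacy and needs no divergences, convexity or maximal couplings.
It also gives a stronger bound for sampling with replacement.
\end{abstract}

\section{Introduction}

Many private algorithms begin by drawing a random sample of their input. A
record that is left out cannot influence the output, so the algorithm as a
whole is more private than the mechanism that processes the sample. This
effect is used in private learning theory \citep{KLNRS} and in the private
training of neural networks \citep{Abadi}, where the constants in the bound
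determine how much noise must be added.

\citet{BBG} obtained the optimal constants for the standard samplers by a
common method. They split the two output distributions along a maximal
coupling of the samples, and rewrite the divergence between them with an
identity they call advanced joint convexity. Ordinary joint convexity then
leaves two divergences, each of which is bounded through a further,
distance-compatible coupling. Short direct arguments are known for the samplers
that select a record at most once \citep{Ullman,Steinke,FMT}. For sampling with
replacement, the other proofs of the tight bound that we know of go through
mixtures of trade-off functions \citep{WCA} or conditional optimal transport
\citep{SSKG}.

The purpose of this paper is to give one elementary argument for all the
samplers. Suppose the differing record is sampled $K$ times. If $K$ were fixed,
the guarantee would be that of the base mechanism for groups of size $K$. We
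show that when $K$ is random one may simply \emph{average both $e^{\eps}$ and
$\delta$ over $K$}. In particular, the amplification formula
$e^{\eps'} = 1 + \eta(e^{\eps}-1)$ is the mean of a factor that equals
$e^{\eps}$ with probability $\eta = \Pr[K \geq 1]$ and equals $1$ otherwise.

\section{Problem Statement and Methodology Overview}\label{sec:overview}

Datasets are finite sets or multisets of records from a universe $\cU$. Two
datasets are neighbours under the relation R if one is the other with a record
added. They are neighbours under S if one is the other with a record
substituted. Given a space $Y$ of datasets with one of these relations, let
$d(y,y')$ be the least number of steps between neighbours in $Y$ that lead from
$y$ to $y'$.

A mechanism $\cM$ assigns a random output $\cM(y)$ to each $y \in Y$. For
$\eps \geq 0$ and $k \geq 0$, its \emph{group-privacy profile} is
\begin{align}\label{eqn:profile}
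\delta_{\cM,k}(\eps) = \sup_{d(y,y') \leq k} \; \sup_{E} \;
\bigl( \Pr[\cM(y) \in E] - e^{\eps}\, \Pr[\cM(y') \in E] \bigr) \enspace,
\end{align}
where $E$ is a measurable set of outputs. This is the definition of
\citet{BBG}, with their divergence written out as the inner supremum. We have
$\delta_{\cM,0} = 0$, and we abbreviate $\delta_{\cM} = \delta_{\cM,1}$. The
mechanism is $(\eps,\delta)$-differentially private (DP) exactly when
$\delta_{\cM}(\eps) \leq \delta$.

\paragraph{Problem Statement}
A sampler $\cS$ turns a set of records $x$ into a random dataset
$\cS(x) \in Y$, and the subsampled mechanism is $\cM^{\cS}(x) = \cM(\cS(x))$.
Table~\ref{tab:results} lists four settings, each with a random variable $K$.
The main result of \citet{BBG} is that in each of them, for every
$\eps \geq 0$, all neighbouring inputs $x, x'$ and every event $E$,
\begin{align}\label{eqn:goal}
\Pr[\cM^{\cS}(x) \in E] \leq e^{\eps'}\, \Pr[\cM^{\cS}(x') \in E] + \delta'
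\end{align}
holds with
\begin{align}\label{eqn:params}
e^{\eps'} = 1 + \eta (e^{\eps} - 1) \enspace, \qquad
\delta' = \sum_{k \geq 1} \Pr[K = k]\, \delta_{\cM,k}(\eps) \enspace, \qquad
\eta = \Pr[K \geq 1] \enspace.
\end{align}
They also show that the first three bounds are attained. We prove all of these
statements. Their auxiliary results, on the profiles of particular mechanisms,
on moment generating functions and on Poisson sampling under substitution, are
not our subject.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{lccccc}
\toprule
Sampler & Inputs & Samples & Law of $K$ & Theorem & In \citet{BBG} \\
\midrule
Poisson & R & R & $\Ber(\gamma)$ & \ref{thm:po} & Theorem 8 \\
Without replacement & S & S & $\Ber(m/n)$ & \ref{thm:wo} & Theorem 9 \\
With replacement & S & S & $\Bin(m,1/n)$ & \ref{thm:wr} & Theorem 10 \\
With replacement & R & S & $\Bin(m,1/n)$ & \ref{thm:hybrid} & Theorem 11 \\
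\bottomrule
\end{tabular}
\caption{The four settings, with the neighbouring relations on inputs and on
samples. Here $\gamma$ is the sampling rate, $m \geq 1$ is the sample size and
$n = |x|$.}\label{tab:results}
\end{table}

\paragraph{Our Contribution}
We describe the proof for samples of size $m$. Draw $m$ records from
$x \cap x'$ and fix them. Samples from $x$ and from $x'$ can both be obtained by
overwriting at most the first $K$ of these records. Let $\ell_k$ be the lowest
probability that $\cM$ gives to $E$ when the first $k$ records may be
overwritten arbitrarily. Put $\eps_0 = 0$ and $\eps_k = \eps$ for $k \geq 1$.
Then, conditionally on the fixed records,
\begin{align*}
\Pr[\cM^{\cS}(x) \in E] - \delta'
\;\leq\; \E[e^{\eps_K} \ell_K]
\;\leq\; \E[e^{\eps_K}]\, \E[\ell_K]
\;\leq\; e^{\eps'}\, \Pr[\cM^{\cS}(x') \in E] \enspace.
\end{align*}
The first step is the definition \eqref{eqn:profile}, and the last is the
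definition of $\ell_K$. The middle step holds because $e^{\eps_k}$ increases
with $k$, while $\ell_k$ is an infimum over a growing set and so decreases.

This one line takes the place of the mixture decomposition, both convexity steps
and the theory of distance-compatible couplings. It is the same whether a record
can be sampled once or many times. It is also symmetric in the two samples, so
we need not decide whether adding or removing a record is the worse case.
Section~\ref{sec:tools} states the argument precisely,
Section~\ref{sec:bounds} applies it, and Section~\ref{sec:lb} treats tightness.
Complete proofs are in the appendix, and they rely on no outside result.

\section{Tools: Monotonicity, Chains and Overwriting}\label{sec:tools}

\paragraph{Chebyshev's Sum Inequality}
Our first tool is classical \citep[Section 2.17]{HLP}.

\begin{lemma}\label{lem:cheb}
Let $a_0 \leq \dots \leq a_m$ and $\ell_0 \geq \dots \geq \ell_m$ be real
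numbers. Every random variable $K$ with values in $\{0,\dots,m\}$ satisfies
$\E[a_K \ell_K] \leq \E[a_K]\, \E[\ell_K]$.
\end{lemma}

\paragraph{Chains}
A \emph{chain} is a sequence $A_0 \subseteq \dots \subseteq A_m$ of non-empty
subsets of $Y$ such that any two members of $A_k$ are at distance at most $k$.
Random chains and random datasets will always take finitely many values, and
$\cM$ is run on fresh randomness.

\begin{theorem}[Averaging]\label{thm:avg}
Let $K \in \{0,\dots,m\}$ be a random variable, and let $(A_k)$ be a random
chain independent of $K$. Suppose the random datasets $\by$ and $\by'$ both lie
in $A_K$. Given $0 \leq \eps_0 \leq \dots \leq \eps_m$, put
\begin{align}\label{eqn:avg}
e^{\eps'} = \E[e^{\eps_K}] \enspace, \qquad
\delta' = \E[\delta_{\cM,K}(\eps_K)] \enspace.
\end{align}
Then $\Pr[\cM(\by) \in E] \leq e^{\eps'}\, \Pr[\cM(\by') \in E] + \delta'$ for
every event $E$.
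\end{theorem}

For $\eps_0 = 0$ and $\eps_1 = \dots = \eps_m = \eps$, the parameters
\eqref{eqn:avg} are exactly \eqref{eqn:params}. Thus, to prove a row of
Table~\ref{tab:results}, it is enough to place a sample from $x$ and a sample
from $x'$ in a common $A_K$.

The closest earlier argument is that of \citet{Ullman} for sampling without
replacement; see also \citet[Section 6.1]{Steinke} and
\citet[Section 6]{HC}. It conditions on whether the differing record is sampled,
and bounds one conditional probability in terms of the smaller of two others.
The minimum is then replaced by a suitably weighted average. Our $\ell_1$ plays
the role of that minimum. As far as we know, what is new is to take infima along
a chain and apply Lemma~\ref{lem:cheb} to them. This removes the choice of
weights and handles all multiplicities at once.

\paragraph{Overwriting}
One construction serves both samplers of fixed size $m$. For sampling without
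replacement $Y$ consists of the sets of size $m$, and for sampling with
replacement it consists of the multisets of size $m$. The relation on $Y$ is S.
Given a sequence of records $r = (r_1,\dots,r_m)$ and a record $v$, define
\begin{align*}
r[k,v] = \{\underbrace{v,\dots,v}_{k}, r_{k+1},\dots,r_m\} \enspace, \qquad
A_k(r) = \bigl\{ y \in Y : y \supseteq \{r_{k+1},\dots,r_m\} \bigr\} \enspace,
\end{align*}
where records are counted with multiplicity.

\begin{lemma}\label{lem:over}
Let $\cS$ sample $m$ records with or without replacement. Let $r$ list the
successive draws of $\cS$ from a set $x_0$, and let $v \notin x_0$. Then
$(A_k(r))$ is a chain. If $K$ is independent of $r$ and is distributed as the
multiplicity of $v$ in $\cS(x_0 \cup \{v\})$, then $r[K,v]$ lies in $A_K(r)$ and
is distributed as $\cS(x_0 \cup \{v\})$.
\end{lemma}

Couplings of this kind are standard. \citet{BBG} go in the opposite direction,
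replacing the copies of $v$ in a sample by other records. \citet{SSKG} start, as
we do, from a sample that avoids the differing records.

\section{Privacy Amplification Bounds}\label{sec:bounds}

We now go through the rows of Table~\ref{tab:results}. In each theorem $\cM$ is
an arbitrary mechanism and $\eps \geq 0$.

\paragraph{Poisson Subsampling}
Here $\cS$ keeps each record independently with probability $\gamma$. Inputs and
samples are finite sets under the relation R.

\begin{theorem}\label{thm:po}
If $e^{\eps'} = 1 + \gamma(e^{\eps}-1)$, then
$\delta_{\cM^{\cS}}(\eps') \leq \gamma\, \delta_{\cM}(\eps)$.
\end{theorem}

This bound goes back to \citet{LQS}. \citet[Lemma A.1]{FMT} give a brief
derivation of the underlying divergence bounds, treating addition and removal
separately. Our proof uses a chain with two datasets and covers both directions
together.

\paragraph{Sampling Without Replacement}
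Here the input is a set of size $n$, and $\cS$ returns a uniformly random subset
of size $m \leq n$. Both relations are S.

\begin{theorem}\label{thm:wo}
If $e^{\eps'} = 1 + (m/n)(e^{\eps}-1)$, then
$\delta_{\cM^{\cS}}(\eps') \leq (m/n)\, \delta_{\cM}(\eps)$.
\end{theorem}

This is the bound given by the argument of \citet{Ullman} described above. A
version for trade-off functions is due to \citet{DRS}.

\paragraph{Sampling With Replacement}
Here the input is a set of size $n$, and $\cS$ returns the multiset formed by
$m$ independent uniform draws from it. Both relations are S.

\begin{theorem}\label{thm:wr}
We have $\delta_{\cM^{\cS}}(\eps') \leq \delta'$, where
\begin{align}\label{eqn:wr}
\begin{split}
e^{\eps'} &= 1 + \bigl(1 - (1 - 1/n)^m\bigr)(e^{\eps}-1) \enspace, \\
\delta' &= \sum_{k=1}^m \binom{m}{k} \Bigl(\frac1n\Bigr)^k
\Bigl(1-\frac1n\Bigr)^{m-k} \delta_{\cM,k}(\eps) \enspace.
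\end{split}
\end{align}
More generally, one may use \eqref{eqn:avg} with $K \sim \Bin(m,1/n)$ and any
$0 \leq \eps_0 \leq \dots \leq \eps_m$.
\end{theorem}

The bound \eqref{eqn:wr} is that of \citet{BBG}. For an example of the general
form, suppose $\cM$ is $(\eps,0)$-DP. Applying this guarantee along a path of
length at most $k$ gives $\delta_{\cM,k}(k\eps) = 0$. The choice
$\eps_k = k\eps$ therefore shows that $\cM^{\cS}$ is $(\eps^*,0)$-DP, where
\begin{align}\label{eqn:pure}
\eps^* = \log \E[e^{\eps K}]
= m \log\Bigl(1 + \frac{e^{\eps}-1}{n}\Bigr) \enspace.
\end{align}
To guarantee $\delta' = 0$ from \eqref{eqn:wr} alone, one has to apply it at
$m\eps$. That gives $\log(1 + \eta(e^{m\eps}-1))$, which exceeds $\eps^*$
whenever $m, n \geq 2$ and $\eps > 0$.

Summing over the multiplicity of the differing record is an idea of
\citet{BNSV}, and the factor $\E[e^{\eps K}]$ already occurs in their analysis.
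They compare each of the two samples with one that avoids the differing record.
This costs a second factor, so their constants are not tight.

\paragraph{Hybrid Neighbouring Relations}
Finally, we keep sampling with replacement and the relation S on samples, but
use R on inputs.

\begin{theorem}\label{thm:hybrid}
Let $x$ and $x'$ be non-empty sets that are neighbours under R, and let
$n = |x|$. Then \eqref{eqn:goal} holds for every event $E$, with any of the
parameters in Theorem~\ref{thm:wr}.
\end{theorem}

This setting was introduced by \citet{BBG}. The statement covers both
$|x'| = n-1$ and $|x'| = n+1$. The empty set is excluded only because the
sampler is not defined on it.

\section{Lower Bounds}\label{sec:lb}

For tightness we use the example of \citet[Theorem 13]{BBG}, which can be checked
by evaluating a single event. Fix $v \in \cU$ and $p \in [0,1]$. Their
randomized membership mechanism $\cM_{v,p}$ outputs a bit that says whether $v$
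belongs to its input, and the bit is correct with probability $p$. For the
samplers of fixed size we assume $|\cU| > n$, so that neighbouring inputs exist.
In the hybrid setting we also assume $n \geq 2$.

\begin{theorem}\label{thm:lb}
Let $\cM = \cM_{v,p}$ and $\eps \geq 0$. In every row of
Table~\ref{tab:results}, with $\eps'$ as in \eqref{eqn:params}, the value of
$\delta'$ in \eqref{eqn:params} is the smallest for which \eqref{eqn:goal} holds
for all $x$, $x'$ and $E$.
\end{theorem}

The bound for pure differential privacy is attained by a noisy count. Write
$y_v$ for the multiplicity of $v$ in $y$, and $\Lap(b)$ for noise with density
$e^{-|z|/b}/(2b)$.

\begin{theorem}\label{thm:lbpure}
Let $\eps > 0$. The mechanism $\cM(y) = y_v + \Lap(1/\eps)$ is $(\eps,0)$-DP,
and in the setting of Theorem~\ref{thm:wr} the mechanism $\cM^{\cS}$ is not
$(\eps',0)$-DP for any $\eps' < \eps^*$.
\end{theorem}

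\section{Conclusions}

The tight subsampling bounds follow from one monotonicity property: as the
differing record is sampled more often, the privacy factor grows and the lowest
attainable probability of an event falls. This allows both privacy parameters to
be averaged over the multiplicity. Theorem~\ref{thm:avg} places no condition on
the law of $K$, so it applies to any other sampler whose outputs on neighbouring
inputs can be placed in a chain independent of $K$. It would be interesting to
know which survey designs have this property.

\appendix

\section{Proofs from Section~\ref{sec:tools}}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
If $K'$ is an independent copy of $K$, then
$(a_K - a_{K'})(\ell_K - \ell_{K'}) \leq 0$. The expectation of this product is
$2\bigl(\E[a_K \ell_K] - \E[a_K]\,\E[\ell_K]\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Conditioning on the chain does not change the law of $K$, so we may fix the
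chain and average over it at the end. Let $f(y) = \Pr[\cM(y) \in E]$ and
$\ell_k = \inf_{y \in A_k} f(y)$. Since the sets $A_k$ are nested, $\ell_k$ is
non-increasing in $k$. For $y, y' \in A_k$, definition \eqref{eqn:profile} gives
$f(y) \leq e^{\eps_k} f(y') + \delta_{\cM,k}(\eps_k)$, and taking the infimum
over $y'$ gives $f(y) \leq e^{\eps_k} \ell_k + \delta_{\cM,k}(\eps_k)$. Using in
turn $\by \in A_K$, Lemma~\ref{lem:cheb} and $\by' \in A_K$, we get
\[
\E[f(\by)] - \delta'
\;\leq\; \E[e^{\eps_K} \ell_K]
\;\leq\; \E[e^{\eps_K}]\, \E[\ell_K]
\;\leq\; e^{\eps'}\, \E[f(\by')] \enspace. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:over}]
The sets $A_k(r)$ are nested and contain $\{r_1,\dots,r_m\}$. Two members of
$A_k(r)$ share at least $m-k$ records, so exchanging the unshared records one at
a time connects them within $Y$ in at most $k$ steps. Thus $(A_k(r))$ is a
chain.

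Conditionally on containing $v$ exactly $k$ times, $\cS(x_0 \cup \{v\})$
consists of these copies and a sample of size $m-k$ from $x_0$. The latter is a
uniform subset if we sample without replacement, and is formed by independent
uniform draws if we sample with replacement. In both cases it has the law of
$\{r_{k+1},\dots,r_m\}$. Hence $r[K,v]$ has the law of $\cS(x_0 \cup \{v\})$. In
particular it lies in $Y$, and therefore in $A_K(r)$.
\end{proof}

\section{Proofs from Section~\ref{sec:bounds}}

Fix neighbouring inputs $x, x'$ and let $x_0 = x \cap x'$. Let $r$ be a sample
from $x_0$, listed in the order of drawing when the sample size is fixed. Let
$K$ be independent of $r$, with the law given in Table~\ref{tab:results}. By
Theorem~\ref{thm:avg}, it suffices to give a chain that depends only on $r$,
together with $\by \sim \cS(x)$ and $\by' \sim \cS(x')$ that lie in $A_K$.

\begin{proof}[Proof of Theorem~\ref{thm:po}]
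The two inputs are $x_0$ and $x_0 \cup \{v\}$, in either order. Take
$A_0 = \{r\}$ and $A_1 = \{r, r \cup \{v\}\}$. As the sample from $x_0$ use $r$.
As the sample from $x_0 \cup \{v\}$ use $r$ if $K = 0$ and $r \cup \{v\}$ if
$K = 1$. Both lie in $A_K$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:wo} and~\ref{thm:wr}]
Write $x = x_0 \cup \{v\}$ and $x' = x_0 \cup \{v'\}$. By Lemma~\ref{lem:over}
we can take the chain $(A_k(r))$, with $\by = r[K,v]$ and $\by' = r[K,v']$.

The set $x_0$ is too small to draw $r$ only if $m = n$ without replacement, or
$n = 1$ with replacement. In these cases $K$ is constant, and the two samples
are deterministic and at distance at most $K$. The claim is then immediate from
\eqref{eqn:profile}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
We again use Lemma~\ref{lem:over} and the chain $(A_k(r))$. Note that
$r[0,v] \in A_0(r)$ is a sample from $x_0$. If $x = x' \cup \{v\}$, take
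$\by = r[K,v]$ and $\by' = r[0,v]$. If $x' = x \cup \{v\}$, retain each of the
$K$ binomial successes independently with probability $n/(n+1)$. The number $J$
retained satisfies $J \leq K$, has law $\Bin(m,1/(n+1))$ and is independent of
$r$. Take $\by = r[0,v]$ and $\by' = r[J,v] \in A_J(r) \subseteq A_K(r)$.
\end{proof}

\section{Proofs from Section~\ref{sec:lb}}

Choose neighbouring inputs with $v \in x$ and $v \notin x'$, where $|x| = n$ for
the samplers of fixed size. The multiplicity of $v$ in $\cS(x)$ has the law of
$K$, and its multiplicity in $\cS(x')$ is zero.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Swapping the two output labels if necessary, assume $p \geq 1/2$. Put
$\psi = \max\{0,\, p - e^{\eps}(1-p)\}$. On every input, each output of $\cM$
has probability $p$ or $1-p$. Hence $\delta_{\cM,k}(\eps) \leq \psi$ for all
$k$, and the value of $\delta'$ in \eqref{eqn:params} is at most $\eta\psi$. On
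the other hand,
\begin{align*}
\Pr[\cM^{\cS}(x) = 1] - e^{\eps'}\, \Pr[\cM^{\cS}(x') = 1]
&= (1-\eta)(1-p) + \eta p - (1 - \eta + \eta e^{\eps})(1-p) \\
&= \eta \bigl(p - e^{\eps}(1-p)\bigr) \enspace.
\end{align*}
Together with the empty event, this shows that \eqref{eqn:goal} fails for every
$\delta' < \eta\psi$. Since it holds for the value in \eqref{eqn:params}, that
value equals $\eta\psi$ and is the smallest possible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbpure}]
A substitution changes $y_v$ by at most one, so it changes the density of
$\cM(y)$ by a factor of at most $e^{\eps}$. Since $y_v \leq m$, we have
$\Pr[\cM(y) \geq m] = \frac12 e^{\eps(y_v - m)}$. Therefore
\[
\frac{\Pr[\cM^{\cS}(x) \geq m]}{\Pr[\cM^{\cS}(x') \geq m]}
= \E[e^{\eps K}] = e^{\eps^*} \enspace. \qedhere
\]
\end{proof}

\end{document}
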